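# REQ: Running Any Bandit Algorithm Exactly Over Bit-Constrained Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits in which every arm is held by its own agent, who can send only a few bits to a central learner. We give one scheme, Reservoir Emulation by Quantization (REQ), that runs any full-precision multi-armed or linear bandit algorithm as a black box. The run has exactly the distribution it would have with unquantized Gaussian rewards, even if the true rewards are only known to be bounded. In expectation, each arm is pulled at most $1+\varepsilon$ times as often, up to an additive constant. The total number of bits is $O_\varepsilon(\Gamma+d)$, where $d$ is the dimension and $\Gamma\le\frac d2\log(1+T)$ is the algorithm's information gain over $T$ steps. For every algorithm, $\Omega(\Gamma)$ bits are necessary on average. The cost grows as $1/\varepsilon$ for unstructured arms and, up to logarithms, as $1/\varepsilon^2$ for linear arms, and both exponents are optimal. Guarantees for fixed confidence, fixed budget and regret therefore carry over with their leading constants.

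## 1 Introduction

In a stochastic *multi-armed bandit* (MAB), a learner repeatedly selects one of $K$ arms and receives a random reward of unknown mean. The aim may be to find the best arm, at a fixed confidence or within a fixed budget, or to minimize regret. The means may be unrelated, or linear in known features. The sharpest algorithms for these problems assume that rewards arrive as real numbers.

Faizal, Girish, Hanawal and Karamchandani [1] studied a distributed version in which each arm belongs to an agent with a bit-constrained link to the learner. Their quantizer ICQ preserves the sample complexity bound of Successive Elimination up to a constant factor. They emphasize that a quantizer should be reusable across algorithms. They also ask for variable-length schemes, communication lower bounds, and a treatment of the fixed-budget problem.

**Motivation.** One question underlies all of these: how many bits does a given learning algorithm need? The usual approach treats quantization as extra noise and repeats the analysis. This must be done for each algorithm, and it tends to lose sharp constants. We instead let the learner manufacture, from very few bits, rewards whose law is exactly the one the algorithm expects. No new analysis of the algorithm is then needed.

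**Contributions.** Our results, stated in Section 5, are as follows.

1. REQ emulates every algorithm exactly, with sample overhead $1+\varepsilon$ and $O_\varepsilon(\Gamma+d)$ bits, however many arms there are (Theorem 5). A nearly exact version removes $d$ and covers kernel bandits (Theorem 6).
2. The number of bits is optimal for each algorithm separately, up to a factor depending on $\varepsilon$ and the additive $d$ (Theorem 1).
3. Exactness and the factor $1+\varepsilon$ persist for arbitrary bounded rewards (Theorem 8).
4. In the unstructured model of [1], the overhead bound holds surely and the cost in bits scales as $1/\varepsilon$ (Theorem 9).
5. The exponents of $\varepsilon$ cannot be improved in either model (Theorem 11).

Section 6 gives the consequences for identification and regret.

## 2 Related work

Several schemes communicate after every pull. Hanna et al. [2] wrap a large class of regret algorithms using a few bits per pull, and lose a constant factor in regret. Mitra et al. [3] use $O(d)$ bits per pull for linear bandits. Luong et al. [4] identify the best arm with one bit per pull.

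The closest works also make communication rare. ICQ [1] sends quantized means at geometrically spaced times. Salgia and Zhao [5] obtain minimax regret, up to logarithms, with $O(d\log T)$ bits when the arms form the unit ball, and they prove a communication lower bound. Lau et al. [6] obtain nearly minimax regret for general arm sets with one bit per batch. Each of these analyzes particular algorithms for one task. (The agents in [2, 4, 6] keep no memory between messages, whereas ours do, as in [1, 5].) Calandriello et al. [7] give particular kernel algorithms whose number of arm switches is governed by the information gain. Black-box wrappers with reward queues appear in [8] for delayed feedback, and approximate compression of a fixed i.i.d. sample is studied in [9]. We know of no earlier exact emulation of arbitrary bandit algorithms with a sublinear number of bits.

We borrow several tools:

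- Splitting an observation into independent parts is known as data fission or thinning [10, 11].
- The quantizer with exactly Gaussian error is from [12, 13], and general channel simulation is from [14, 15].
- Our polling rule adapts online leverage-score sampling with barriers [16, 17]. Its analysis uses expected determinants, in the spirit of [18].
- The $1/\varepsilon^2$ lower bound uses an Alon–Boppana type test vector, as in [17].
- Our conversion of bounded rewards to Gaussian ones constructs new envelopes for the Bernoulli factory method of [19, 20].

## 3 Problem setup

Logarithms are natural unless marked, $C$ denotes absolute constants, and $\|u\|_R^2=u^\top Ru$.

**The distributed bandit.** Arm $j\in[K]$ has a known nonzero feature $a_j$, and the features span $\mathbb R^d$. Its mean is $\mu_j=\langle a_j,\theta\rangle$ for an unknown $\theta$. Rewards are independent. They are $\mathcal N(\mu_j,1)$ in the *Gaussian model*, and follow an arbitrary unknown law on $[-1,1]$ with mean $\mu_j$ in the *bounded model*. The *unstructured* case is $d=K$ and $a_j=e_j$.

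A *full-precision algorithm* $\mathsf A$ uses a random seed and its past rewards to choose arms $j_1,j_2,\dots$, receives rewards $x_1,x_2,\dots$, and stops after $\tau\le\infty$ steps. Its *transcript* $\mathcal T$ consists of the seed, arms and rewards, and determines its output. Let $N_j$ be the number of times it chooses arm $j$, and let $V=\sum_jN_ja_ja_j^\top$. For $\Lambda\succ0$, its *information gain* is
$$\Gamma=\tfrac12\log\det(I+\Lambda^{-1}V).$$

**The communication model.** In each round the learner polls one agent. As in [1], the downlink is unconstrained, so the learner can also send random numbers. The agent pulls its own arm finitely many times and replies with a nonempty word from a prefix-free code. Agents do not communicate with each other, and timing carries no information.

**Performance metrics.** We write $N'_j$ for the actual number of pulls of arm $j$, $M$ for the number of rounds, and $B$ for the total number of bits sent by the agents. Let $\pi_j$ be the probability that agent $j$ is ever polled. Then $\sum_j\pi_j\le\min\{K,\mathbb EM\}$.

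**Objective.** A protocol *emulates* $\mathsf A$ if the learner supplies rewards to $\mathsf A$ so that, for every $\theta$, the transcript has exactly its full-precision law. Unless stated otherwise, this means its law in the Gaussian model. A scheme is *black-box* if it interacts with $\mathsf A$ only by receiving arms and returning rewards. We want $N'_j\approx N_j$ with $B$ as small as possible.

## 4 Proposed quantization scheme and algorithm

Fix $\varepsilon\in(0,1]$, put $\eta=\varepsilon/4$, and choose $S_0\in(0,\infty]$. Algorithm 1 describes the learner and Algorithm 2 the agents.

> **Algorithm 1: REQ (learner-side).** Initialize $(R,z)$ as described below and set $S\leftarrow S_0$. Whenever $\mathsf A$ asks for an arm $j$, with feature $a=a_j$:
>
> 1. Set $\ell=a^\top R^{-1}a$, $\;p=\min\{1,\,4(\ell+1/S)/\eta\}$ and $w=(1+\eta)/p$.
> 2. *Deposit.* Draw a fresh uniform variable on $[0,1]$, called a *coin*. If it is at most $p$, obtain $\tilde y=\mathrm{Report}_j(w,\,a^\top R^{-1}z)$ and update
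> $$R\leftarrow R+waa^\top,\qquad z\leftarrow z+w\tilde ya,\qquad S\leftarrow S-w.$$
> 3. *Withdraw.* With a fresh $g\sim\mathcal N(0,1)$, give $\mathsf A$ the reward
> $$x=a^\top R^{-1}z+(1-a^\top R^{-1}a)^{1/2}g.$$
> 4. Update $R\leftarrow R-aa^\top$, $\;z\leftarrow z-xa$ and $S\leftarrow S+1+2\eta$.

> **Algorithm 2: $\mathrm{Report}_j(w,c)$ (agent-side).** The agent keeps a *stock* $(n,y)$, initially $(0,0)$.
>
> 1. While $n<(1+\eta)w$, pull the arm, observe $r$, and set $(n,y)\leftarrow\big(n+1,\frac{ny+r}{n+1}\big)$.
> 2. Receive a fresh $U\sim\mathrm{Unif}[0,1]$ and an independent $\rho$, distributed as the norm of a standard Gaussian vector in $\mathbb R^3$. Put $s^2=1/w-1/n$ and $\Delta=2s\rho$.
> 3. Send $k=\lfloor(y-c)/\Delta+U\rfloor$. Both sides compute $\tilde y=c+\Delta(k+\frac12-U)$.
> 4. Set $(n,y)\leftarrow\big(n-w,\frac{ny-w\tilde y}{n-w}\big)$.

**High-level description.** The pair $(R,z)$ is a *reservoir* of information that $\mathsf A$ has not yet seen. Given the transcript so far, $z\sim\mathcal N(R\theta,R)$. Each withdrawal takes out exactly one reward's worth of information, possibly for an arm that has never been pulled. Deposits add weight $pw=1+\eta$ on average, so the reservoir grows. As it grows, deposits become larger and rarer. The variable $S$ is the unspent sample budget. Taking $S_0=\infty$ switches it off.

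**Quantization scheme.** As in ICQ, the quantizer is centered at the learner's current estimate $c$. Its offset and step size are random, which makes its error exactly Gaussian. The learner knows $n$ from its own past requests. We index the integers as $0,1,-1,2,-2,\dots$ and send $k$ in the Elias gamma code, using at most $1+2\log_2(2|k|+1)$ bits.

**Details of the initialization.** There are two ways to start.

- *Exact start.* Choose features $b_1,\dots,b_d$ of largest absolute determinant (a barycentric spanner [21]). Obtain $\tilde y_i$ by calling $\mathrm{Report}(1,0)$ for each. Set $R=\Lambda=\sum_ib_ib_i^\top$ and $z=\sum_i\tilde y_ib_i$.
- *Free start.* Choose $\lambda>0$, set $R=\Lambda=\lambda I$, and draw $z\sim\mathcal N(0,\Lambda)$ without any pulls.

For the exact start, Cramer's rule shows that every feature has coordinates in $[-1,1]$ in the basis $(b_i)$. Hence $\operatorname{tr}(\Lambda^{-1}V)\le d\tau$, and
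$$\Gamma\le\tfrac d2\log(1+\tau).\tag{1}$$

## 5 Analysis of the REQ algorithm

We begin with the benchmark. All proofs are in the Appendix, and rewards are Gaussian unless stated otherwise.

**Theorem 1.** *Let a protocol emulate $\mathsf A$, using any number of pulls. On average over $\theta\sim\mathcal N(0,\Lambda^{-1})$, we have $\mathbb EB\ge\mathbb E\Gamma/\log2$.*

Three lemmas show that REQ attains this order. The first describes one report.

**Lemma 2.** *Suppose $y\sim\mathcal N(\mu_j,1/n)$ after step 1 of Algorithm 2. Then $\tilde y-y\sim\mathcal N(0,s^2)$, independently of everything generated before step 2. The report $\tilde y$ and the updated $y$ are independent Gaussians with mean $\mu_j$ and variances $1/w$ and $1/(n-w)$. The expected message length is at most*
$$7+\log_2(1/\eta)+\log_2\big(1+w\,\mathbb E(c-\mu_j)^2\big).$$

The second describes the reservoir. Put $h=0$ for the exact start and $h=\sqrt\lambda\|\theta\|$ for the free start. Let $\mathcal G_t$ be generated by the seed of $\mathsf A$, the rewards $x_1,\dots,x_t$, and *all* coins, including future ones.

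**Lemma 3.** *Always $R_t\succ0$ and $S_t>0$. There are $\mathcal G_t$-measurable vectors $\beta_t$ with $\|\beta_t\|_{R_t}\le h$ such that, given $\mathcal G_t$,*
$$z_t\sim\mathcal N\big(R_t(\theta-\beta_t),R_t\big),$$
*each nonempty stock has $y_j\sim\mathcal N(\mu_j,1/n_j)$, and these variables are independent. If $h=0$, then $\mathcal T$ has its full-precision law and is independent of the coins.*

The third charges communication to the potential $\Phi=\log\det R+\log S$, where the last term is omitted if $S_0=\infty$. Define $\mathcal F_t$ like $\mathcal G_t$, but with only the first $t$ coins.

**Lemma 4.** *If $\mathsf A$ takes step $t+1$, the drift $\psi_t=\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]$ is at least $\eta^2p/8$. If $h\le1$, the expected number of bits in that step, given $\mathcal F_t$, is at most $C\eta^{-2}\log(1/\eta)\,\psi_t$.*

We can now state the main result. Write $G=\mathbb E[\Gamma+\log(1+\tau/S_0)]$.

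**Theorem 5.** *For every $\mathsf A$ and every $\theta$, REQ with the exact start has the following properties.*

*(a) It emulates $\mathsf A$.*

*(b) For every arm, $\mathbb EN'_j\le(1+\varepsilon)\mathbb EN_j+3\pi_j$. Moreover, with $T_0=\tau+S_0+d$, surely*
$$\textstyle\sum_jN'_j\le(1+\varepsilon)T_0+\min\{K,2T_0\}.$$

*(c) It uses $\mathbb EM\le d+C\varepsilon^{-2}G$ rounds and*
$$\mathbb EB\le\frac{C\log(2/\varepsilon)}{\varepsilon^2}\,G+Cd\log\Big(\frac2\varepsilon+\frac{\|\theta\|_\Lambda^2}{d}\Big)$$
*bits.*

Take $S_0=\infty$ and average over $\theta\sim\mathcal N(0,\Lambda^{-1})$, for which $\mathbb E\|\theta\|_\Lambda^2=d$. Theorems 1 and 5 then place the communication cost of *each* algorithm between $\mathbb E\Gamma$ and $C_\varepsilon(\mathbb E\Gamma+d)$. Also, pulls occur in $M$ runs of a single arm, so every algorithm becomes one that rarely switches arms.

The free start removes the dimension.

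**Theorem 6.** *Use the free start, and suppose $h=\sqrt\lambda\|\theta\|\le1$. The law of $\mathcal T$ is within total variation $h/2$ of its full-precision law. An event of full-precision probability $\delta$ has probability at most $2\sqrt\delta$. With $N_j$, $\tau$ and $G$ referring to the run produced by REQ, Theorem 5(b) holds with $T_0=\tau+S_0$, and*
$$\mathbb EM\le\mathbb EB\le C\varepsilon^{-2}\log(2/\varepsilon)(G+1).$$

For bounded rewards the central limit theorem is not enough, because exactness involves the far tails. The next lemma converts bounded samples into an exact Gaussian with almost no waste.

**Lemma 7.** *For each $\varepsilon\in(0,1]$ there are a number $w_\varepsilon$ and a randomized procedure with the following property. Given i.i.d. samples from any law on $[-1,1]$ with mean $\mu$, it reads at most $(1+\varepsilon)w_\varepsilon$ samples in expectation, and its output is exactly $\mathcal N(\mu,1/w_\varepsilon)$.*

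**Theorem 8.** *In the bounded model, a variant of REQ satisfies Theorems 5 and 6, with both sample bounds of (b) replaced by*
$$\mathbb EN'_j\le(1+\varepsilon)\mathbb EN_j+C_\varepsilon\pi_j.$$
*In particular, with the exact start, $\mathcal T$ has exactly its law in the Gaussian model with the same $\theta$.*

For unstructured arms, a deterministic polling schedule does better.

**Theorem 9.** *In the unstructured Gaussian model there is a black-box scheme that emulates every $\mathsf A$, satisfies $N'_j\le(1+\varepsilon)N_j+1$ surely, and has*
$$\mathbb EB\le\frac C\varepsilon\sum_j\mathbb E\log(1+\varepsilon N_j)+C\|\theta\|^2.$$
*The same holds in the bounded model without the last term, where $\mathcal T$ now has its law under $\pm1$-valued rewards with the same means.*

Finally we turn to the dependence on $\varepsilon$. The key fact is that an emulator can never run an information deficit in any direction.

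**Lemma 10.** *Let $\mathsf A$ choose a fixed finite sequence of arms, and let a protocol emulate it. When the last reward is delivered, $\sum_jN'_ja_ja_j^\top\succeq V$ almost surely.*

**Theorem 11.** *(a) Suppose a black-box scheme for unstructured arms emulates every algorithm with $N'_j\le(1+\varepsilon)N_j+1$. If $\mathsf A$ chooses each arm $T$ times in a fixed order, then almost surely*
$$M\ge K\varepsilon^{-1}\log(1+\varepsilon T/3).$$

*(b) For every $\varepsilon\le1/64$ there are features and an algorithm $\mathsf A$ with deterministic $\tau$ and $\Gamma$ such that any protocol emulating $\mathsf A$ with $\mathbb E\sum_jN'_j\le(1+\varepsilon)\tau+3\mathbb EM$ has*
$$\mathbb EM\ge\frac{\Gamma+d}{C\varepsilon^2\log(1/\varepsilon)}.$$
*Here $\Lambda$ is that of the exact start.*

Since $B\ge M$, these are also lower bounds on bits.

**Remark 1.** The lower bounds concern exact emulation for all $\theta\in\mathbb R^d$. A particular task may be solvable with fewer bits by other means. The upper bounds on bits hold in expectation. In the bounded model they do not exploit a variance smaller than one.

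## 6 Consequences for identification and regret

**Corollary 12 (best-arm identification).** *Consider the unstructured bounded model, and evaluate $\mathsf A$ on $\pm1$ rewards with the same means.*

*(a) If $\mathsf A$ uses $\bar\tau$ samples in expectation, its error probability is attained exactly with at most $(1+\varepsilon)\bar\tau+K$ samples and $C\varepsilon^{-1}K\log(1+\varepsilon\bar\tau/K)$ bits, both in expectation.*

*(b) Under a hard budget of $T\ge K$ pulls, the error probability of any algorithm with budget $\lfloor(T-K)/(1+\varepsilon)\rfloor$ is attained exactly, with at most $C\varepsilon^{-1}K\log(1+\varepsilon T/K)$ bits in expectation.*

Apply (a) to Track-and-Stop [22], letting $\varepsilon\to0$ slowly as the error level $\delta\to0$. For binary rewards this attains the optimal constant in front of $\log(1/\delta)$, using $O(\varepsilon^{-1}K\log\log(1/\delta))$ bits. The Gaussian case of Theorem 9 likewise transfers the recent gap-entropy guarantee of [23]. Part (b) supplies the fixed-budget scheme asked for in [1]. Theorem 5 with $S_0=\varepsilon T$ supplies one for Gaussian linear bandits.

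**Corollary 13 (regret).** *Let $|\mu_j|\le1$ and $T\ge2$, in either reward model.*

*(a) If $\mathsf A$ has expected regret $\mathcal R$ over $T$ steps in the Gaussian model, then expected regret*
$$(1+2\varepsilon)\mathcal R+C_\varepsilon\min\{K,d\log T\}$$
*over $T$ actual pulls is attainable with $C_\varepsilon d\log T$ expected bits.*

*(b) Suppose the means have norm at most one in a reproducing kernel Hilbert space. Let $\gamma_T$ be the maximal information gain at unit noise [24]. If $\mathsf A$ has regret at most $\mathcal R$ with probability $1-T^{-2}$ in the Gaussian model, then expected regret $C(\mathcal R+\gamma_T+1)$ is attainable with $C(\gamma_T+1)$ expected bits.*

Part (a) holds instance by instance and for every arm set. It therefore transfers both minimax and instance-optimal guarantees.

## 7 Conclusion

The bits needed to run a bandit algorithm remotely are proportional to the information it gains, up to an additive term in the dimension. This remains true when the run must be exact and almost no samples may be wasted. Three problems remain open: (1) removing the logarithmic gap in $\varepsilon$ for linear arms, (2) exploiting small reward variance in the bounded model, and (3) finding the analogue of $\Gamma$ for nonlinear models.

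## Appendix A: Proofs

When bounding expectations we stop $\mathsf A$ after a fixed number of steps. The general case follows by monotone convergence.

### Proof of Theorem 1

Let $\omega$ be the learner's randomness, including the seed. The transcript is a function of $\omega$ and the received bit string. Given $\omega$, the possible strings form a prefix-free set. Data processing and Kraft's inequality give
$$I(\theta;\mathcal T)\le H(\text{string}\mid\omega)\le\mathbb EB\log2.$$
By exactness, the posterior of $\theta$ given $\mathcal T$ is Gaussian with precision $\Lambda+V$. Subtracting its expected differential entropy from that of the prior gives $I(\theta;\mathcal T)=\mathbb E\Gamma$. ∎

### Proof of Lemma 2

Given $\rho$ and everything before step 2, the fractional part of $(y-c)/\Delta+U$ is uniform. So $\tilde y-y$ is uniform on $[-s\rho,s\rho]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $\rho\cdot\mathrm{Unif}[-1,1]$ is standard Gaussian, which proves the first claim.

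It follows that $\operatorname{Var}\tilde y=1/w$ and $\operatorname{Cov}(y,\tilde y)=1/n$. Therefore $\operatorname{Cov}(ny-w\tilde y,\tilde y)=0$ and $\operatorname{Var}(ny-w\tilde y)=n-w$. This proves the second claim.

For the length, we use
$$|k|\le\frac{|y-c|}{\Delta}+1,\qquad \mathbb E\rho^{-2}=1,\qquad s^2\ge\frac{\eta}{2w}.$$
These give $\mathbb Ek^2\le2+(w/\eta)\mathbb E(y-c)^2$. Also $\mathbb E(y-c)^2\le2/w+2\mathbb E(c-\mu_j)^2$. The length is at most $1+\log_2(1+8k^2)$, and
$$1+8\,\mathbb Ek^2\le\frac{33}{\eta}\big(1+w\,\mathbb E(c-\mu_j)^2\big).$$
Jensen's inequality finishes the proof. ∎

### Proof of Lemma 3

Put $L=\ell+1/S$. If a deposit occurs, then $w>1$ and $R$ increases over the step. Otherwise $p<1$, so $\ell<\eta/4$ and $R-aa^\top\succ0$. In both cases step 3 is well defined. If $p=1$, then $S$ increases by $\eta$. If $p<1$, then
$$w/S\le wL=\eta(1+\eta)/4<1/2,\tag{2}$$
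so $S$ stays positive.

We prove the distributional claim by induction. It holds initially with $\beta_0=0$ for the exact start, by Lemma 2, and with $\beta_0=\theta$ for the free start. The field $\mathcal G_t$ determines $R_t$, $S_t$, all stock sizes, the next arm, and whether a deposit occurs. Condition on it.

*Deposit.* By Lemma 2, the quantization error is independent of $z$ and of all stocks, although $c$ depends on $z$. So $z$, $\tilde y$ and the updated stocks are independent. Put $R^+=R+waa^\top$ and $\beta^+=(R^+)^{-1}R\beta$. Then
$$z+w\tilde ya\sim\mathcal N\big(R^+(\theta-\beta^+),R^+\big),\qquad\|\beta^+\|_{R^+}^2=\|R\beta\|^2_{(R^+)^{-1}}\le\|\beta\|_R^2.$$

*Withdrawal.* If $z\sim\mathcal N(R(\theta-\beta),R)$, then $x\sim\mathcal N(\langle a,\theta-\beta\rangle,1)$ and $\operatorname{Cov}(z,x)=a$. So $z-xa$ is independent of $x$ and has law
$$\mathcal N\big((R-aa^\top)(\theta-\beta),\,R-aa^\top\big).$$
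Conditioning on $x$ thus preserves the claim, with the same $\beta$ and a smaller $R$.

If $h=0$, we have shown that $x_{t+1}\sim\mathcal N(\mu_{j_{t+1}},1)$ given $\mathcal G_t$. So, conditionally on all coins, $\mathcal T$ has its full-precision law. ∎

### Proof of Lemma 4

Let $\xi$ indicate a deposit, and put $D=w\xi-(1+\eta)$. Given $\mathcal F_t$, we have $\mathbb ED=0$ and
$$\mathbb E(\eta\pm D)^2=\eta^2+(1+\eta)w-(1+\eta)^2\le(1+\eta)w.$$
By the matrix determinant lemma,
$$\Phi_{t+1}-\Phi_t=\log\big(1+(\eta+D)\ell\big)+\log\big(1+(\eta-D)/S\big).$$

Suppose $p<1$. By (2) and $\ell<\eta/4$, both $(\eta+D)\ell$ and $(\eta-D)/S$ are at least $-1/2$. On that range $\log(1+u)\ge u-u^2$, so
$$\psi_t\ge\eta L-(1+\eta)wL^2=\eta L\Big(1-\frac{(1+\eta)^2}{4}\Big)\ge\frac{\eta L}{2}=\frac{\eta^2p}{8}.$$
If $p=1$, then $D=0$ and $L\ge\eta/4$. Hence $\psi_t\ge\log(1+\eta L)\ge\eta^2/8$.

By Lemma 3, the center $c=a^\top R^{-1}z$ satisfies
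$$\mathbb E[(c-\mu_j)^2\mid\mathcal G_t]=\ell+\langle a,\beta_t\rangle^2\le(1+h^2)\ell\le2\ell.$$
By Lemma 2, the step costs at most $p\,[7+\log_2(1/\eta)+\log_2(1+2w\ell)]$ expected bits. If $p<1$, then $2w\ell<1$. If $p=1$, then $\log(1+2w\ell)\le\log(3/\eta)+\psi_t$. In both cases the claim follows from $p\le8\psi_t/\eta^2$. ∎

### Proof of Theorems 5 and 6

*Law of the transcript.* Theorem 5(a) is part of Lemma 3. For the free start, let $Q$ be the law of the whole execution. Let $P$ be its law under the fictitious start $z_0\sim\mathcal N(\Lambda\theta,\Lambda)$. Under $P$, Lemma 3 holds with $\beta_0=0$, so the emulation is exact. The two executions differ only in the law of $z_0$, and therefore
$$\mathrm{KL}(Q\|P)=h^2/2,\qquad\mathbb E_P(dQ/dP)^2=e^{h^2}.$$
Pinsker's inequality and Cauchy–Schwarz give the first two claims of Theorem 6. For the exact start, set $P=Q$ below.

*Pulls.* Let $W_j$ be the total weight requested from agent $j$. Just before its last pull, its stock was below $(1+\eta)w$, and all its other pulls had been spent on earlier requests. Hence
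$$N'_j\le(1+\eta)W_j+\mathbf 1\{j\text{ is polled}\}.\tag{3}$$
Since $pw=1+\eta$, we have $\mathbb EW_j=(1+\eta)\mathbb EN_j$, plus $1$ if $j$ is used in the exact start. Since $S_\tau>0$, we have $\sum_jW_j\le(1+2\eta)T_0$. Every weight is at least one, so at most $\min\{K,2T_0\}$ agents are polled. Now (b) follows from (3) and $(1+\eta)(1+2\eta)\le1+\varepsilon$.

*Rounds and bits.* Under $P$, condition on $\mathcal T$. The arms are then fixed, and the coins are still i.i.d. uniform. Define
$$\bar R_t=R_t+\eta\sum_{t<i\le\tau}a_{j_i}a_{j_i}^\top.$$
Then $\bar R_t=\bar R_{t-1}+D_ta_{j_t}a_{j_t}^\top$, where $D_t$ has mean zero given the earlier coins. The determinant is affine along rank-one directions, so $\det\bar R_t$ is a martingale. So is $S_t-\eta t$. Thus
$$\mathbb E_P[\det R_\tau\mid\mathcal T]=\det(\Lambda+\eta V),\qquad\mathbb E_P[S_\tau\mid\mathcal T]=S_0+\eta\tau.\tag{4}$$
The Donsker–Varadhan inequality states that $\mathbb E_Q\log Z\le\mathrm{KL}(Q\|P)+\log\mathbb E_PZ$. Apply it to $\det R_\tau/\det(\Lambda+\eta V)$ and, if $S_0<\infty$, to $S_\tau/(S_0+\eta\tau)$. This gives
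$$\mathbb E_Q[\Phi_\tau-\Phi_0]\le2G+h^2.$$
Summing Lemma 4 over the steps now bounds the rounds and bits after the start. The exact start adds $d$ rounds. By Lemma 2 and concavity, it adds at most
$$d\,\big[7+\log_2(1/\eta)+\log_2(1+\|\theta\|_\Lambda^2/d)\big]$$
expected bits. ∎

### Proof of Lemma 7

In this proof $c,C>0$ may depend on $\varepsilon$, and $w=w_\varepsilon$ is sufficiently large. Randomly round each sample to $\pm1$, preserving its mean. Let $X_n$ be the average of the first $n$ signs.

Given $X_{n+1}=x$, we have $X_n=x+D$ with $D=(x-\xi)/n$, where $\xi=\pm1$ has mean $x$. This law does not involve $\mu$. Using Hoeffding's lemma for the last bound,
$$\mathbb ED=0,\quad\mathbb ED^2=\frac{1-x^2}{n^2},\quad|D|\le\frac2n,\quad\mathbb Ee^{\lambda D}\le e^{\lambda^2/(2n^2)}.$$

*Step 1: envelopes give a procedure.* Suppose functions $\alpha_n(x,y)\ge0$ vanish for $n<n_0$, have mass $m_n(x)=\int\alpha_n(x,y)\,dy\le1$, and satisfy
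$$\bar\alpha_n(x,y):=\mathbb E\,\alpha_n(x+D,y)\le\alpha_{n+1}(x,y).\tag{5}$$
If the procedure is still running when it sees $X_{n+1}=x$, it stops and outputs $Y$ according to the sub-probability density
$$\frac{\alpha_{n+1}(x,\cdot)-\bar\alpha_n(x,\cdot)}{1-\int\bar\alpha_n(x,y)\,dy}.$$
With the remaining probability it continues.

Let $N$ be the stopping time. We claim that
$$\mathbb P(N\le n,\,Y\in dy\mid X_n)=\alpha_n(X_n,y)\,dy.\tag{6}$$
Assume this for $n$. The next sign is independent of the past, so the same probability given $X_{n+1}$ is $\bar\alpha_n(X_{n+1},y)\,dy$. Step $n+1$ adds exactly $\alpha_{n+1}-\bar\alpha_n$. This proves (6) by induction.

*Step 2: the envelopes.* Let $\varphi(q,v)$ be the $\mathcal N(0,v)$ density at $q$. Put $\kappa=\varepsilon/4$ and $n_0=\lceil(1+2\kappa)w\rceil+1$. For $n\ge n_0$ define
$$v_n(x)=\frac1w-\frac{1-x^2}n,\qquad u_n=\frac1w-\frac1{n-1}-\frac\kappa w\Big(\frac wn\Big)^{1/4},\qquad\zeta_n=\frac{w^{5/4}}{n^{3/2}},$$
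$$F_n(x,y)=\varphi\big(y-x,v_n(x)\big),\qquad H_n(x,y)=w\,e^{-(y-x)^2/(2u_n)},$$
$$\alpha_n=\min\{(1-\zeta_n)F_n,\,H_n\}.$$
Here $F_n$ tops up the variance of $X_n$ to about $1/w$, and $H_n$ controls the tails.

We have $\zeta_n\le1/2$ and $\kappa/(3w)\le u_n\le v_n\le1/w$. Moreover, $w(v_n-u_n)$ lies between $\kappa(w/n)^{1/4}$ and $3(w/n)^{1/4}$. Write $z=\sqrt w\,|y-x|$. Then
$$\log\frac{F_n}{H_n}=-\frac12\log w+O(1)+\frac{z^2}2\Big(\frac1{wu_n}-\frac1{wv_n}\Big),$$
and the last bracket lies between $c(w/n)^{1/4}$ and $C(w/n)^{1/4}$. Consequently,
$$F_n\le2H_n\ \Rightarrow\ z^2\le C(n/w)^{1/4}\log w,\tag{7}$$
$$F_n>H_n\ \Rightarrow\ z^2\ge c(n/w)^{1/4}\log w.\tag{8}$$

*Step 3: proof of (5).* Put $q=y-x$. For every $\lambda$,
$$e^{-(q-D)^2/(2u_n)}\le e^{\lambda^2u_n/2-\lambda(q-D)}.$$
Take expectations and optimize $\lambda$. Since $u_{n+1}\ge u_n+n^{-2}$, this gives
$$\mathbb EH_n(x+D,y)\le w\,e^{-q^2/(2(u_n+n^{-2}))}\le H_{n+1}(x,y).$$
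So (5) holds wherever $\alpha_{n+1}=H_{n+1}$.

Elsewhere $F_{n+1}\le2H_{n+1}$, so $z$ obeys the bound in (7). Let $v=v_{n+1}(x)$ and
$$\nu=v_n(x+D)-v=-\frac{1-x^2}{n(n+1)}+\frac{2xD+D^2}n.$$
Then $|\nu|\le9/n^2$ and $\mathbb E[D^2+\nu]=O(n^{-3})$.

Consider the rectangle $|q'-q|\le2/n$, $|v'-v|\le9/n^2$. By (7), $(1+z)\sqrt w/n\le1$, so $\log\varphi$ varies by at most $C$ on this rectangle. Hence, on it, the derivatives in the first argument satisfy
$$|\varphi^{(k)}(q',v')|\le Cw^{k/2}(1+z)^k\varphi(q,v)\qquad(k\le4).$$
Taylor's theorem and the heat equation $\partial_v\varphi=\varphi''/2$ give
$$\varphi(q-D,v+\nu)=\varphi-D\varphi'+\tfrac12(D^2+\nu)\varphi''+O\big(n^{-3}\sup|\varphi^{(3)}|+n^{-4}\sup|\varphi^{(4)}|\big).$$
The main terms are evaluated at $(q,v)$, and the suprema are over the rectangle. Taking expectations and using (7),
$$\frac{\mathbb EF_n(x+D,y)}{F_{n+1}(x,y)}-1\le\frac{Cw^{3/2}(1+z)^4}{n^3}\le\frac{Cw\log^2w}{n^{5/2}}\le\frac{w^{5/4}}{n^{5/2}}\le\zeta_n-\zeta_{n+1}.$$
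Therefore $(1-\zeta_n)\,\mathbb EF_n(x+D,y)\le(1-\zeta_{n+1})F_{n+1}(x,y)$, which proves (5).

*Step 4: cost and exactness.* Under the density $F_n(x,\cdot)$, the variable $\sqrt w(y-x)$ is a centered Gaussian of variance at most one. By (6) and (8), for $n\ge n_0$,
$$\mathbb P(N>n)\le\sup_x\,(1-m_n(x))\le\zeta_n+2w^{-c(n/w)^{1/4}}.$$
Summing over $n$,
$$\mathbb EN\le n_0+2w^{3/4}+2w\int_1^\infty w^{-ct^{1/4}}dt=(1+\varepsilon/2+o(1))\,w.$$
This is at most $(1+\varepsilon)w$ for large $w$.

Finally, $X_n\to\mu$ almost surely, so $\alpha_n(X_n,y)\to\varphi(y-\mu,1/w)$. Since $\alpha_n\le w$, the densities $\mathbb E\,\alpha_n(X_n,y)$ have the same limit. They increase with $n$ by (5), so (6) shows that this limit is the density of $Y$. ∎

### Proof of Theorem 8

Run REQ with parameter $\varepsilon/3$, and let $w_0=w_{\varepsilon/3}$. In step 1 of Algorithm 2, replace each pull by a call to Lemma 7, and add its output to the stock with weight $w_0$. The stocks are then exactly Gaussian, so all statements about the transcript, rounds and bits are unchanged.

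As in (3), the number $J$ of calls made by agent $j$ satisfies
$$w_0J\le(1+\eta)W_j+w_0\mathbf 1\{j\text{ is polled}\}.$$
Whether a call is made is decided before its samples are drawn. By Wald's identity, $\mathbb EN'_j\le(1+\varepsilon/3)w_0\,\mathbb EJ$. Conclude using $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

### Proof of Theorem 9

We use the following channel simulation result ([14]; for general alphabets, [15, proof of Theorem 1]). Suppose both parties know a law $Q$, and only the sender knows a law $P$. With shared randomness, the sender can choose a positive integer $I$ that determines an exact sample from $P$, with $\mathbb E\log I\le\mathrm{KL}(P\|Q)+C$. Its Elias code has expected length at most $C(1+\mathrm{KL}(P\|Q))$.

In the bounded model, first round rewards to $\pm1$. In both cases the sum of i.i.d. rewards is now a sufficient statistic for their mean.

*The scheme.* Fix an arm with mean $\mu$. Divide its emulated rewards into blocks of sizes
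$$b_i=\max\{1,\lfloor\varepsilon t_{i-1}/2\rfloor\},\qquad t_i=b_1+\dots+b_i,\quad t_0=0.$$
The agent keeps a pool of rewards, recording only its size and sum. When $\mathsf A$ first needs block $i$, the agent tops up the pool to size $2b_i$. Call the sum $Z_i$.

Let $P(\cdot\mid Z_i)$ be the law of the sum of the first $b_i$ among $2b_i$ rewards, given their total. It does not depend on $\mu$. The agent transmits $Y_i\sim P(\cdot\mid Z_i)$ by channel simulation, and keeps $Z_i-Y_i$ as a pool of size $b_i$. The reference law $Q_i$ is the Bayes predictive law of $Y_i$ given the earlier blocks. Its prior is $\mathcal N(0,1)$ for Gaussian rewards and uniform on $[-1,1]$ for signs. The learner expands $Y_i$ into $b_i$ rewards, using their conditional law given the sum.

By induction, $Y_i$ and $Z_i-Y_i$ are independent, each distributed as a sum of $b_i$ rewards, and independent of the earlier blocks. So $\mathsf A$ reads from $K$ independent i.i.d. streams with the correct laws, and the emulation is exact.

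*Pulls and rounds.* Block $i$ is requested only if $t_{i-1}\le N_j-1$. The agent has then made $t_{i-1}+2b_i\le(1+\varepsilon)N_j+1$ pulls. Since $b_i\ge(1+\varepsilon t_{i-1}/2)/3$, each block multiplies $1+\varepsilon t_i/2$ by at least $1+\varepsilon/6$. So the number $m$ of requested blocks satisfies
$$m\le C\varepsilon^{-1}\log(1+\varepsilon N_j),\qquad t_m\le2N_j.$$

*Bits.* Let $P_i$ be the true law of $Y_i$. Given the seed, the other streams and the earlier blocks, the expected divergence in block $i$ is
$$I(Y_i;Z_i)+\mathrm{KL}(P_i\|Q_i).$$

For Gaussian rewards the first term is $\frac12\log2$. For signs it is zero if $|\mu|=1$. Otherwise, standardize the signs. Their normalized elementary symmetric polynomials are orthonormal bases for the functions of $Y_i$ and of $Z_i$. Different degrees are uncorrelated, and in degree $k$ the squared correlation is
$$\binom{b_i}k\Big/\binom{2b_i}k\le2^{-k}.$$
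By Parseval, the density of $(Y_i,Z_i)$ relative to the product of its marginals has squared $L^2$ norm at most $2$. Jensen's inequality gives $I(Y_i;Z_i)\le\log2$.

The event $\{i\le m\}$ is determined by the variables on which we conditioned. Therefore
$$\mathbb E\sum_{i\le m}\mathrm{KL}(P_i\|Q_i)=\mathbb E\log\prod_{i\le m}\frac{dP_i}{dQ_i}(Y_i).$$
By Bayes' rule, the product is the ratio of the posterior density to the prior density at $\mu$. For signs it is $1+t_m$ times a binomial probability, hence at most $1+t_m$. For Gaussian rewards it is at most $\sqrt{1+t_m}\,e^{\mu^2/2}$. Sum over the arms and use $\log(1+N_j)\le\varepsilon^{-1}\log(1+\varepsilon N_j)$. ∎

### Proof of Lemma 10

Let $V'=\sum_jN'_ja_ja_j^\top$, and let $\mathbf x$ be the vector of delivered rewards. Fix $\theta$ and $u$. Let $\Sigma$ be the sum of $\langle a,u\rangle(r-\langle a,\theta\rangle)$ over the actual pulls, where $a$ is the feature and $r$ the reward.

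Suppose that $u^\top V'u<u^\top Vu$ with positive probability. Then, for some $\gamma>0$ and $A<\infty$, the event
$$E=\{u^\top V'u\le u^\top Vu-\gamma,\ |\Sigma|\le A,\ \|\mathbf x\|\le A\}$$
has positive probability. Wald's likelihood ratio identity gives, for $s>0$,
$$\mathbb P_{\theta+su}(E)=\mathbb E_\theta\big[\mathbf 1_E\,e^{s\Sigma-s^2u^\top V'u/2}\big]\ge\mathbb P_\theta(E)\,e^{-sA-s^2(u^\top Vu-\gamma)/2}.$$
By exactness, $\mathbf x$ is Gaussian with identity covariance under $\theta+su$, and its mean has norm $s\|u\|_V+O(1)$. Hence
$$\mathbb P_{\theta+su}(\|\mathbf x\|\le A)\le e^{-s^2u^\top Vu/2+O(s)}.$$
The two bounds contradict each other as $s\to\infty$. Apply this to a countable dense set of $u$. ∎

### Proof of Theorem 11

*(a)* A black-box scheme cannot know whether $\mathsf A$ is about to stop. By the hypothesis and Lemma 10, the running counts therefore satisfy $N_j\le N'_j\le(1+\varepsilon)N_j+1$ at every delivery.

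Let $m_i$ be the number of pulls of arm $j$ after its $i$th round, with $m_0=0$. If $m_i<T$, reward number $m_i+1$ of that arm cannot be delivered before the next round. So
$$m_{i+1}\le(1+\varepsilon)(m_i+1)+1\le(1+\varepsilon)m_i+3.$$
Thus $1+\varepsilon m_i/3\le(1+\varepsilon)^i$ up to the first $i$ with $m_i\ge T$. That index is at least $\varepsilon^{-1}\log(1+\varepsilon T/3)$. Sum over the arms.

*(b)* Let $n=\lceil7/\varepsilon^3\rceil$. Take the features $e_i-e_k$ for $i<k\le n$, which span a space of dimension $d=n-1$. Let $\mathsf A$ choose each arm once. Then $\tau=\binom n2$ and $V=nI-\mathbf 1\mathbf 1^\top$. By (1), $\Gamma+d\le Cn\log(1/\varepsilon)$, so it suffices to prove $\mathbb EM\ge n/(C\varepsilon^2)$.

We may assume $\mathbb EM\le n/\varepsilon^2$. The hypothesis then gives $\mathbb E\sum_jN'_j\le(1+2\varepsilon)\tau$. Taking traces in Lemma 10 gives $\sum_jN'_j\ge\tau$. By Markov's inequality, $\sum_jN'_j\le(1+4\varepsilon)\tau$ with probability at least $1/2$. Work on this event.

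The pulled arms form a graph on $[n]$ with $m\le M$ edges. Give edge $ik$ the weight $W_{ik}=N'_{ik}/n$, and write the weighted degree of vertex $i$ as $1-1/n+f_i$. Then $\sum_if_i\le4\varepsilon n$. Lemma 10 gives $f_i\ge0$ and
$$x^\top Wx\le\sum_if_ix_i^2+\frac1n\Big(\sum_ix_i\Big)^2\qquad\text{for all }x\in\mathbb R^n.\tag{9}$$

Call a vertex *good* if $f_i\le64\varepsilon$ and it has at most $32m/n$ neighbors. At most $n/8$ vertices are not good, and their weighted degrees sum to at most $n/8+4\varepsilon n$. Hence, summing over ordered pairs,
$$\sum_{i,k\text{ good}}W_{ik}\ge n-1-\frac n4-8\varepsilon n\ge\frac n2.$$
So some good vertex $i$ has total weight at least $1/2$ to its good neighbors. Let $q\le32m/n$ be their number.

Apply (9) with $x_i=1$, with $x_k=q^{-1/2}$ on those neighbors, and with $x=0$ elsewhere. Since $W$ has nonnegative entries,
$$q^{-1/2}\le128\varepsilon+4q/n.$$
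Either $q>\varepsilon^{-2}$, or $4q/n\le\varepsilon$ and hence $q\ge(129\varepsilon)^{-2}$. In both cases $m\ge nq/32\ge n/(C\varepsilon^2)$. ∎

### Proof of Corollaries 12 and 13

Corollary 12 follows from Theorem 9 and concavity of the logarithm.

For Corollary 13(a), run $\mathsf A$ for $T$ steps with the exact start and $S_0=1$. By (1), $G\le Cd\log T$, and $\|\theta\|_\Lambda^2\le d$. This bounds the bits and $\mathbb EM$. Multiplying the bound on $\mathbb EN'_j$ by the gap of arm $j$ and summing, the actual pulls have expected regret at most
$$(1+\varepsilon)\mathcal R+C_\varepsilon\min\{K,\mathbb EM\}.$$
Cutting the protocol off after $T$ pulls can only reduce this.

If fewer than $T$ pulls were made, spend the rest on one arm drawn uniformly from $j_1,\dots,j_T$. In both reward models $N'_j\ge W_j$, because the procedure of Lemma 7 always reads more than $w_\varepsilon$ samples. So at most $S_T$ pulls remain. By (4), they add expected regret at most $(1+\eta T)\mathcal R/T\le2+\eta\mathcal R$.

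For (b), choose features whose inner products are the kernel values, so that $\|\theta\|\le1$. Use the free start with $\lambda=\varepsilon=1$ and $S_0=\infty$. Then $G\le\gamma_T$. By Theorem 6, the regret of the transcript exceeds $\mathcal R$ with probability at most $2/T$, so its mean is at most $\mathcal R+4$. The bound on $\mathbb EN'_j$ controls the actual pulls as above. Spend any remaining pulls on one arm drawn uniformly from $j_1,\dots,j_T$. This adds expected regret at most $\mathcal R+4$. ∎
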